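# High-Precision Play in Generalized Colonel Blotto Games with Lopsided Budgets Is Lattice-Hard on Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Colonel Blotto game replaces the win-or-lose payoff of each battlefield by an arctangent, in order to obtain solutions of low complexity. We prove that this smoothing can make an easy game hard, and that every other smooth sigmoid does the same. Let the $n$ valuations be independent and uniform on $[1,2]$. Let the budgets per battlefield, in units of the smoothing width, be uniform on fixed intervals, one sufficiently high and the other sufficiently low. With high probability, explicit formulas give the value and a deterministic strategy for the richer player, up to an exponentially small error. However, for any $\delta>0$, a polynomial-time algorithm that finds a $2^{-n^\delta}$-optimal strategy for the poorer player on an inverse-polynomial fraction of these games would approximate a standard worst-case lattice problem within polynomial factors. The classical game with the same data can be solved to that precision in polynomial time. For worst-case valuations and an error given in binary, computing the value or either player's strategy is $\mathrm{FP}^{\mathrm{NP}}$-hard. This bound is tight for the arctangent with polynomially bounded budgets.

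## I. Introduction

In the Colonel Blotto game (CBG), two players divide their budgets among $n$ battlefields, and each battlefield goes to the larger allocation. Optimal play usually requires continuous randomization [2]. Ferdowsi, Sanjab, Saad and Başar [1] proposed the generalized Colonel Blotto game (GCBG), in which an arctangent of steepness $k$ replaces the step payoff. They sought deterministic solutions that remain cheap to compute for many battlefields with different valuations.

Much is now known about computation in the CBG. When no battlefield is too valuable, its equilibria can be obtained by coupling explicit marginals [3]. Bichler and Ghosh [4] sample such equilibria to error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. Discrete constant-sum Blotto games with arbitrary battlefield payoffs are solvable in time polynomial in the numbers of battlefields and troops [5]. The hardness results of [6], [7] are worst-case results for general-sum or multiplayer games. Maximizing a sum of sigmoids is NP-hard [8], but that statement concerns a single optimizer whose objective is chosen by the reduction.

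These results leave the complexity of the GCBG open. It is a two-player constant-sum game with one fixed payoff function, and the objective that a player faces is determined by the equilibrium. The closed form in [1, Theorem 4] does not settle the question, because that profile is not an equilibrium (Section II-B). Moreover, worst-case hardness would say little about random valuations, which are used in the example of [1].

The main contribution of this paper is a lower bound for random valuations. To our knowledge, it is the first average-case hardness result for a Blotto game. For every smooth sigmoid payoff, we prove the following.

- Draw the valuations uniformly from $[1,2]$ and the rescaled budgets per battlefield uniformly from $[\kappa,2\kappa]$ and $[\beta,2\beta]$, where $\kappa$ is large and $\beta$ is small in terms of $\kappa$. With high probability, explicit formulas give the value and a deterministic strategy for the richer player, up to error $e^{-cn}$ (Theorem 1).
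- On the same random games, finding a $2^{-n^\delta}$-optimal strategy for the poorer player is as hard as approximating the shortest independent vectors problem within polynomial factors on every lattice (Theorem 2).
- In the worst case, with the error given in binary, the value and each player's strategy are $\mathrm{FP}^{\mathrm{NP}}$-hard to compute. This holds even when the richer player's optimal strategy is unique and deterministic (Theorem 3).

All hard instances satisfy the hypotheses of [1, Theorem 4] and lie in the range where the CBG is easy. The high precision is essential, since inverse-polynomial error is attainable in polynomial time.

Several ingredients come from earlier work. The tangent construction in Lemma 1 is standard for S-shaped returns [9]. Equilibria in which only the weaker side randomizes appear in single contests [10]. The link between random subset sums and lattices is known in cryptography [11], [12], and number partitioning is lattice-hard on average [13]. The new step is to show that near-optimal play must produce subset-sum collisions. We close with an exactly solved example.

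## II. The Classical and Generalized Games

### A. Classical Colonel Blotto Game

Players $a$ and $b$ have budgets $R^a>R^b$, and battlefield $i$ has valuation $v_i>0$. If

$$\frac{\max_i v_i}{\sum_i v_i}\le \frac{R^b}{2R^a},\tag{1}$$

then $b$'s equilibrium share in the CBG is $R^b/(2R^a)$. In this case, $\varepsilon$-optimal strategies can be sampled in time polynomial in the input length and $\log(1/\varepsilon)$ [4, Theorem 4.1 and Corollary 4.5].

### B. Generalized Colonel Blotto Game

**Definition 1.** A *sigmoid* is a function $F:\mathbb R\to(0,1)$ with three bounded continuous derivatives, such that $F(-z)=1-F(z)$ and $F''<0$ on $(0,\infty)$. We also require that $F(z)$ be computable to $j$ bits in time polynomial in $j$ and the length of the rational $z$.

The derivative $f=F'$ is positive and even, and it decreases to zero on $[0,\infty)$. We write $f^{-1}$ for its inverse there. The payoff of [1] is $F(z)=\frac12+\frac1\pi\arctan z$. The logistic and Gaussian distribution functions also qualify.

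We absorb the steepness into the budgets by setting $A=kR^a$ and $B=kR^b$. The players choose $x,y\in\mathbb R_{\ge0}^n$ with $\sum x_i\le A$ and $\sum y_i\le B$. Player $b$ maximizes, and player $a$ minimizes,

$$W(x,y)=\sum_{i=1}^n v_iF(y_i-x_i).$$

Our instances have $v_i\in[\frac12,2]$, so normalizing the valuations changes errors by a factor of at most $2n$.

The game has a value $W^*$ in mixed strategies. A strategy is *$\varepsilon$-optimal* if it guarantees $W^*$ up to $\varepsilon$. An algorithm may output a strategy as a list or as a sampling circuit.

Since $F$ is Lipschitz, changing the valuations and budgets by at most $\eta$ changes all guarantees by $O(n\eta)$, where allocations are scaled down if necessary. For the same reason, discretization and [5] give $\varepsilon$-optimal strategies in time polynomial in $n$, $A$ and $1/\varepsilon$.

In the profile of [1, Theorem 4], the difference $x-y$ is a strict local maximum of $a$'s payoff subject to $\sum(x_i-y_i)=A-B$. Every small reallocation therefore strictly helps $b$, so the profile is not an equilibrium. The hypotheses of that theorem on $k$ and the budgets hold whenever

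$$\max_i v_i\le2\min_i v_i,\qquad B+n\le A<nB.\tag{2}$$

### C. Results Used from Elsewhere

**Random subset sums [14].** There is $c>0$ with the following property for large $N$. With probability at least $1-e^{-cN}$, every point of $[-\frac12,\frac12]$ is within $e^{-cN}$ of a subset sum of $N$ independent uniform variables on $[-1,1]$.

**Short integer solutions [15]–[17].** Given a uniform matrix $H\in\mathbb Z_p^{d\times N}$, the SIS problem asks for a nonzero integer vector $z$ with $Hz\equiv0\pmod p$ and $\|z\|_2\le\Gamma$. Let $N$, $\Gamma$ and the prime $p\ge\Gamma d$ be polynomially bounded in $d$. A polynomial-time SIS algorithm with inverse-polynomial success probability yields a randomized polynomial-time algorithm that approximates SIVP within a factor polynomial in $d$ on every $d$-dimensional lattice. Here SIVP asks for $d$ linearly independent lattice vectors whose greatest length is as small as possible.

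**Knapsack [18].** Given positive integers $c_j$ and a bound $T_0$, computing the largest subset sum not exceeding $T_0$ is $\mathrm{FP}^{\mathrm{NP}}$-complete. This class consists of the functions computable in polynomial time with an NP oracle.

## III. Solution and Complexity of the GCBG

Throughout, $n$ is large, and $c,C$ are positive constants that depend only on $F$ and the fixed parameters. For a vector $u$ and a set $S$, we write $u(S)=\sum_{i\in S}u_i$.

### A. A Solution with the Budget of Player $b$ Relaxed

We first find the most profitable attack, per unit of resource, against an allocation $x$ on one battlefield.

**Lemma 1.** *For each $x>0$ there is a unique $t\in(0,x)$ with $F(t)-F(-x)=f(t)(t+x)$. Put*

$$\ell(x)=x+t,\qquad s(x)=f(t),\qquad h_x(y)=s(x)y-F(y-x)+F(-x).$$

*Then $\ell$ and $s$ are $C^2$, with $\ell'>0>s'$ and $s(x)>f(x)$, and $s$ decreases from $f(0)$ to $0$. Moreover $h_x''(\ell(x))>0$. For $x$ in a compact subset of $(0,\infty)$,*

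$$h_x(y)\ge c\min\{y,(y-\ell(x))^2\}\qquad(y\ge0).$$

*Proof.* The function $F(t)-F(-x)-f(t)(t+x)$ is negative at $t=0$ and positive at $t=x$. Its derivative $-F''(t)(t+x)$ is positive in between. This defines $t$, and implicit differentiation gives

$$t'=\frac{f(t)-f(x)}{-F''(t)\,\ell(x)}>0.$$

The limits of $s$ follow from $t<x$ and $s(x)\le1/x$.

The function $h_x$ is strictly concave on $[0,x]$ and strictly convex on $[x,\infty)$. It vanishes at $0$ with slope $s(x)-f(x)>0$, and it has a double zero at $\ell(x)$ with second derivative $-F''(t)>0$. It is therefore positive elsewhere and grows linearly at infinity. Compactness gives the bound. ∎

Next, we show that rare attacks of this size give player $a$ no reason to randomize.

**Lemma 2.** *For each compact interval $I\subset(0,\infty)$ there is $q_I\in(0,\frac12]$ with the following property. If $x\in I$ and $0\le q\le q_I$, then $\Phi(z)=qF(\ell(x)-z)+(1-q)F(-z)$ satisfies*

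$$\Phi(z)\ge\Phi(x)+\Phi'(x)(z-x)+c\min\{(z-x)^2,|z-x|\}\qquad(z\ge0).$$

*Proof.* The function $F(-z)$ is convex on $[0,\infty)$, with second derivative bounded below near $I$. Its first-order Taylor remainder at $x$ is thus at least $c$ times the displayed minimum. The remainder of $F(\ell(x)-z)$ is at most $C$ times that minimum in absolute value. Take $q_I$ small. ∎

Now fix prices $0<\lambda<\mu$ for the resources of $a$ and $b$, respectively. For a valuation $v>\mu/f(0)$, define

$$\xi(v)=s^{-1}(\mu/v),\qquad L(v)=\ell(\xi(v)),\qquad \rho(v)=vf(\xi(v))<\mu,$$

$$X(v)=f^{-1}\!\left(\frac{\min\{\lambda,\rho(v)\}}{v}\right),\qquad q(v)=\frac{\max\{\lambda-\rho(v),0\}}{\mu-\rho(v)}.\tag{3}$$

Player $a$ is to allocate $X(v)$, and player $b$ is to attack with $L(v)$ with probability $q(v)$. We have $X\ge\xi$, with equality where $q>0$. Also, $L$ is $C^2$ with $L'>0$. On compact parameter ranges, these functions and $L^{-1}$ are computable in polynomial time by finite differences and bisection.

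Write $\xi_i,L_i,x_i^*,q_i$ for the values of $\xi,L,X,q$ at $v_i$. Let $y^S$ equal $L_i$ on $S$ and zero elsewhere, and set

$$S(y)=\{i:y_i>L_i/2\},\qquad W_0=\sum_i v_iF(-x_i^*)+\mu B,\qquad \Lambda(y)=W_0-W(x^*,y).$$

The budget equations are

$$A=\sum_i x_i^*,\qquad B=\sum_i q_iL_i.\tag{4}$$

**Proposition 1.** *Let all $\xi_i$ and $x_i^*$ lie in a fixed compact interval $I\subset(0,\infty)$.*

*(a) For any $B$ and any feasible $y$,*

$$\Lambda(y)\ge c\Big[B-\sum_i y_i+\sum_i(x_i^*-\xi_i)y_i+\sum_i\min\{y_i,(y_i-L_i)^2\}\Big],\tag{5}$$

$$\|y-y^{S(y)}\|_1+|L(S(y))-B|\le C\big(\Lambda(y)+\sqrt{n\Lambda(y)}\big).\tag{6}$$

*(b) Suppose that (4) holds and all $q_i\le q_I$. If a random set $S$ contains each $i$ with probability $q_i$, then $\mathbb E\,W(x,y^S)\ge W_0$ for every feasible $x$.*

*Proof.* By the definition of $h$,

$$\Lambda(y)=\mu\Big(B-\sum_i y_i\Big)+\sum_i\big[(\mu-v_is(x_i^*))y_i+v_ih_{x_i^*}(y_i)\big].\tag{7}$$

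We have $\mu-v_is(x_i^*)\ge c(x_i^*-\xi_i)$ and $|\ell(x_i^*)-L_i|\le C(x_i^*-\xi_i)$. Lemma 1 gives (5) with $\ell(x_i^*)$ in place of $L_i$. When the square attains the minimum, $y_i$ is bounded below, so the term $(x_i^*-\xi_i)y_i$ pays for the replacement by $L_i$. This proves (5).

If $m_i$ denotes the $i$th minimum in (5), then $|y_i-y_i^{S(y)}|\le C(m_i+\sqrt{m_i})$. Summing and applying Cauchy–Schwarz gives (6).

For (b), the expected payoff is $\sum v_i\Phi_i(x_i)$, where $\Phi_i$ is the function of Lemma 2 for $(x_i^*,q_i)$. By (3),

$$v_i\Phi_i'(x_i^*)=-\lambda,\qquad v_i\Phi_i(x_i^*)=v_iF(-x_i^*)+\mu q_iL_i.$$

Sum the inequalities of Lemma 2 and use $\sum x_i\le A$. ∎

The allocation $y^S$ meets the budget of $b$ only on average. Meeting it on every draw is a subset-sum problem, and this is the source of both lower bounds.

### B. Random Valuations

Let $\mathcal D_n(\kappa,\beta)$ be the distribution under which

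$$v_i\sim U[1,2],\qquad A/n\sim U[\kappa,2\kappa],\qquad B/n\sim U[\beta,2\beta]$$

independently. We compare it with the distribution $\mathcal P_n$ that draws the prices $(\mu,\lambda)$ uniformly from a fixed region $\Pi$, draws the $v_i$ independently as before, and defines the budgets by (4).

**Lemma 3.** *There are $\kappa_0\ge2$ and, for each $\kappa\ge\kappa_0$, a number $\beta_0\in(0,\frac12]$ such that the following holds for $0<\beta\le\beta_0$. There is a compact region $\Pi$ of positive area such that:*

*(a) For prices in $\Pi$ and $v\in[1,2]$, the numbers $\xi(v)$ and $X(v)$ lie in a fixed compact interval $I\subset(0,\infty)$, and $q(v)\le q_I$. Moreover $\mu-\lambda\ge c$, and $q\ge c$ on some subinterval of $[1,2]$ of length $c$.*

*(b) Every measurable function $\chi$ of the instance with values in $[0,1]$ satisfies*

$$\mathbb E_{\mathcal D_n}\chi\le C\,\mathbb E_{\mathcal P_n}\chi+e^{-cn}.$$

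*Proof.* Let $\rho_\mu=\min_{v\in[1,2]}\rho(v)$ and write $\lambda=\rho_\mu+\theta$ with $\theta\ge0$. Then

$$\xi(1)\le \xi(v)\le X(v)\le f^{-1}(\rho_\mu/2).$$

Put $\mu_1=f(0)/2$, $\kappa_0=\max\{2,f^{-1}(\rho_{\mu_1}/2)\}$ and $\mu_0=s(2\kappa)<\mu_1$. Equation (4) gives $A/n\le\kappa$ at $\mu=\mu_1$ and $A/n\ge2\kappa$ at $\mu=\mu_0$. The displayed bounds also supply one interval $I$ for all $\mu\in[\mu_0,\mu_1]$ and all $\theta$.

Choose $\theta_0>0$ with $\theta_0\le q_I(\mu-\rho(v))$ throughout this range. For $\theta\le\theta_0$ we then have $q\le q_I$ and $\mu-\lambda\ge\theta_0$. Since $\rho$ is Lipschitz, $q\ge c\theta$ on an interval of length $c\theta$ containing a minimizer of $\rho$.

Apply Chernoff's bound to a fixed fine partition of $[1,2]$. Outside an event of probability $e^{-cn}$, it gives $B/n\ge2\beta_0$ at $\theta=\theta_0$ for all $\mu$, for some constant $\beta_0\in(0,\frac12]$. Since $B/n\le C\theta$ always, we can choose $\theta_1\in(0,\theta_0)$ with $B/n\le\beta$ at $\theta=\theta_1$.

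Let $\Pi$ be given by $\mu\in[\mu_0,\mu_1]$ and $\theta\in[\theta_1,\theta_0]$. This proves (a).

For each nonexceptional $v$, the map $(\mu,\lambda)\mapsto(A/n,B/n)$ is $C$-Lipschitz on $\Pi$. By the Poincaré–Miranda theorem, its image contains $[\kappa,2\kappa]\times[\beta,2\beta]$. The area formula bounds the integral of $\chi$ over this rectangle by $C$ times the integral of its pullback over $\Pi$. Integrating over $v$ proves (b). ∎

We fix such $\kappa$ and $\beta$ for the rest of this subsection. For large $n$, every instance of $\mathcal D_n$ satisfies (1) and (2). The next lemma shows that the hard budget costs player $b$ almost nothing.

**Lemma 4.** *Fix prices in $\Pi$ and define the budgets by (4). With probability at least $1-e^{-cn}$ over the valuations,*

$$W_0-e^{-cn}\le W^*\le W_0.$$

*Proof.* The upper bound follows from (5). For the lower bound, we show that the vector $q$ is a convex combination of indicator vectors of sets $S$ with $|L(S)-B|\le2\varepsilon_n$, where $\varepsilon_n=e^{-cn}$. Proposition 1(b) then applies, and scaling $y^S$ down to the budget costs $O(\varepsilon_n)$.

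*Step 1: blocks with dense subset sums.* By Lemma 3(a), $q\ge q_0>0$ on an interval of fixed length. Except with probability $e^{-cn}$, at least $cn$ valuations fall in it. Condition on the set $J$ of their indices. Let $K$ be a large constant. Discard fewer than $2K$ indices so that $2K$ divides $|J|$, and split $J$ into $K$ equal blocks.

The $L_i$ with $i\in J$ are independent and identically distributed, with density bounded below on an interval of fixed length. The difference of two of them is therefore, with a fixed positive probability, a uniform variable on a fixed interval $[-\nu,\nu]$.

Split each block into a constant number of nearly equal parts, and pair up the indices in each part. Choosing one index from each pair realizes a translate of every subset sum of the differences. By [14], the subset sums of each part are exponentially dense in an interval of length $\nu$.

With enough parts, the following therefore holds except with probability $e^{-cn}$. For each block $T$ there is a number $b_T=O(|T|)$ such that every number within $\max_iL_i+1$ of $b_T$ is within $\varepsilon_n$ of $L(S)$ for some $S\subseteq T$.

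*Step 2: matching the marginals.* By the separation theorem, it suffices to find, for each $\zeta\in\mathbb R^n$, a set $S$ with

$$|L(S)-B|\le2\varepsilon_n\quad\text{and}\quad\zeta(S)\ge\zeta\cdot q.$$

The constants $c,C$ in this step do not depend on $K$.

Let $\omega$ be a median of the ratios $\zeta_i/L_i$ over $J$. Put $\zeta'=\zeta-\omega L$ and $Z=\sum_{i\in J}|\zeta_i'|$. Split $J$ into equal halves, with $\zeta'\ge0$ on the first and $\zeta'\le0$ on the second. Starting from $q$, add $q_0(\min_jL_j)/(2L_i)$ on the first half and subtract it on the second. The resulting vector $w$ satisfies

$$w_i\in[q_0/2,\,3/4]\ \text{ for } i\in J,\qquad L\cdot w=B,\qquad \zeta'\cdot w\ge\zeta'\cdot q+cZ.$$

Choose a block $T$ with $\sum_{i\in T}|\zeta_i'|\le Z/K$. Set $w$ to zero on $T$, and add a common number to its coordinates in $J\setminus T$ so that $L\cdot w=B-b_T$. This number has absolute value at most $C/K$. For large $K$, the vector stays in $[0,1]^n$, and $\zeta'\cdot w$ changes by at most $CZ/K$.

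Now maximize $\zeta'\cdot w$ over all $w\in[0,1]^n$ that vanish on $T$ and satisfy $L\cdot w=B-b_T$. An optimal vertex has at most one fractional coordinate. Round it so that the objective does not decrease. We obtain a set $S_0$, disjoint from $T$, with $|L(S_0)-B+b_T|\le\max_iL_i$.

By Step 1, we can add a subset of $T$ to obtain $S$ with $|L(S)-B|\le2\varepsilon_n$ and $\omega(L(S)-B)\ge0$. Then

$$\zeta(S)-\zeta\cdot q=\zeta'(S)-\zeta'\cdot q+\omega(L(S)-B)\ge(c-C/K)Z\ge0.\qquad∎$$

**Theorem 1.** *Let $F$ be a sigmoid, $\kappa\ge\kappa_0$ and $0<\beta\le\beta_0(\kappa)$. With probability at least $1-e^{-cn}$ under $\mathcal D_n(\kappa,\beta)$, equations (4) have a solution $(\mu,\lambda)$ for which $|W^*-W_0|\le e^{-cn}$ and the deterministic allocation $x^*$ is $e^{-cn}$-optimal for player $a$.*

*Proof.* Under $\mathcal P_n$, this follows from Lemma 4 and (5). Apply Lemma 3(b) to the indicator of failure. ∎

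For the arctangent, an unattacked battlefield receives $\sqrt{v_i/(\pi\lambda)-1}$, which has the form of the margins in [1]. Theorem 1 thus recovers deterministic play for the richer player. It also leaves the poorer player almost no room for error, as we show next.

**Lemma 5.** *Fix prices in $\Pi$, and suppose that (4) holds with $B\ge\beta n$. Let a strategy $\tau$ of player $b$ guarantee $W_0-\varepsilon$, where $0<\varepsilon\le n^{-4}$. With probability at least $c$, two independent draws $y,y'$ from $\tau$ satisfy*

$$S(y)\ne S(y'),\qquad |L(S(y))-L(S(y'))|\le C\sqrt n\,\varepsilon^{1/4},$$

*and $\Lambda(y),\Lambda(y')\le\sqrt\varepsilon$.*

*Proof.* Call $y$ good if $\Lambda(y)\le\sqrt\varepsilon$. Since $\Lambda\ge0$ and $\mathbb E\Lambda\le\varepsilon$, a draw is good with probability at least $1-\sqrt\varepsilon$. By (6), any two good draws satisfy the displayed inequality. It remains to show that no single set $S$ arises from a good draw with probability above $1-c_1$, for a small constant $c_1$.

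Suppose that one does. Since $\beta n\le B\le\frac12\sum L_i$, inequality (6) shows that there are $i\in S$ and $j\notin S$. On the good draws with $S(y)=S$, (5) and (6) give $x_i^*=\xi_i+o(1)$, $y_i=L_i+o(1)$ and $y_j=o(1)$. Hence

$$v_if(y_i-x_i^*)=\mu+o(1),\qquad v_jf(y_j-x_j^*)\le\lambda+o(1).$$

Starting from $x^*$, let player $a$ move a small constant amount $u$ from $j$ to $i$. On these draws $W$ falls by at least $u(\mu-\lambda)/2$. On all other draws it rises by at most $2f(0)u$. For small $c_1$, the expected payoff is then at most $W_0-c$, contradicting the guarantee. ∎

We now hide an SIS instance in the low-order digits of the attack sizes $L_i$.

**Theorem 2.** *Let $F$ be a sigmoid, $\kappa\ge\kappa_0$, $0<\beta\le\beta_0(\kappa)$ and $\delta>0$. Draw a game from $\mathcal D_n(\kappa,\beta)$ and truncate each of $v_i$, $A/n$, $B/n$ to $n$ binary places. Suppose that, for all large $n$, a randomized polynomial-time algorithm outputs a $2^{-n^\delta}$-optimal strategy of player $b$ with probability at least $n^{-O(1)}$. Then SIVP can be approximated within a polynomial factor on every lattice in randomized polynomial time.*

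*Proof.* Decreasing $\delta$ weakens the hypothesis, so let $\delta<\frac12$ be rational. Put $\varepsilon=2^{-n^\delta}$ and $d=\lceil n^{\delta/2}\rceil$. Every large $d$ arises in this way. Choose a prime $p\in[n^3,2n^3]$ and put $M=p^d$. We solve SIS with $n+d$ columns and $\Gamma=n^2$, first describing the reduction with exact real numbers.

*Step 1: the instance.* The last $d$ columns of the given matrix are invertible with probability at least $\frac12$. Multiplying by their inverse gives $[H\mid I_d]$, where $H$ is uniform with entries in $\{0,\dots,p-1\}$. Draw independent $U_i\sim U[0,1)$ and set

$$\varphi_i=\sum_{j=1}^dH_{ji}\,p^{-j}+p^{-d}U_i.$$

These numbers are independent and uniform on $[0,1)$.

Draw $(\mu,\lambda)$ uniformly from a fixed rational rectangle containing $\Pi$. It lies in $\Pi$ with constant probability, and we analyze only that case. Draw independent $v_i^0\sim U[1,2]$ and define $v_i$ by

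$$M\,L(v_i)=\lfloor M\,L(v_i^0)\rfloor+\varphi_i,\tag{8}$$

aborting if there is no solution in $[1,2]$. Define the budgets by (4), and run the algorithm on the truncated instance.

*Step 2: its distribution.* The variable $L(v_i^0)$ has a bounded Lipschitz density on an interval, because $L$ is $C^2$ and $L'\ge c$. Rule (8) replaces this density by its average on each cell of length $1/M$. The joint law of the prices and valuations is therefore within total variation distance $O(n/M)$ of $\mathcal P_n$. This distance is smaller than every inverse polynomial.

By Lemma 3(b), with probability $n^{-O(1)}$ the budgets lie in the range of $\mathcal D_n$ and the algorithm succeeds. We may also require the conclusion of Lemma 4. Truncation changes guarantees by $O(n2^{-n})$, so the output then guarantees $W_0-3\varepsilon$ in the untruncated game.

*Step 3: the short vector.* Draw two allocations from the output, and let $z\in\{-1,0,1\}^n$ be the difference of the indicator vectors of their sets $S(\cdot)$. By Lemma 5 and (8), with constant probability $z\neq0$ and

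$$\operatorname{dist}\Big(\sum_i z_i\varphi_i,\ \mathbb Z\Big)\le CM\sqrt n\,\varepsilon^{1/4}\le p^{-d}.$$

The last inequality holds because $d\log p=o(n^\delta)$.

For $1\le j\le d$, the number $p^{j-1}\varphi_i$ is congruent modulo $1$ to $H_{ji}/p$ plus a number in $[0,1/p)$. Multiplying the preceding bound by $p^{j-1}$ shows that $(Hz)_j\equiv e_j\pmod p$ for an integer $e_j$ with $|e_j|\le n+1$. Thus $(z,-e)$ is a nonzero SIS solution of length at most $n^2$.

*Step 4: finite precision.* Compute all real numbers to $n^2$ bits, and impose a polynomial time limit. The floors in (8) are correct except with negligible probability. The truncations are correct unless a truncated quantity is within $2^{-2n}$ of a multiple of $2^{-n}$. This event has probability $O(n2^{-n})$ under $\mathcal D_n$, so we remove it from the success event before applying Lemma 3(b). Finally, by (6), the draws in Lemma 5 are far from the thresholds $L_i/2$, so their sets are computed correctly.

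The SIS theorem of Section II-C completes the proof. ∎

### C. Worst-Case Valuations

On random instances, the value and the strategy of player $a$ have explicit approximations. We now show that both are hard to compute in the worst case.

Fix a rational $\bar x\ge2$ and put

$$\mu=s(\bar x),\qquad\bar\ell=\ell(\bar x),\qquad\gamma=\mu-f(\bar x)>0,\qquad\alpha=h_{\bar x}''(\bar\ell)>0.$$

Fix a multiple $r$ of $4$ for which Lemma 2 applies at $\bar x$ with $q=1/r$, and let $\Phi$ be the corresponding function. Let $n=rm$ and $0<\eta\le2^{-n}$. The notation $O^*$ hides factors polynomial in $n$.

For $u\in\mathbb R^n$ with $\sum u_i=0$ and $\|u\|_\infty\le\eta$, define the game $\mathcal G(u)$ by

$$L(v_i)=\bar\ell+u_i,\qquad x_i^*=\xi(v_i),\qquad A=\sum_ix_i^*,\qquad B=m\bar\ell.$$

Then $v_i=1+O(\eta)$ and $x_i^*=\bar x+O(\eta)$. Conditions (1) and (2) hold for large $n$. Relations (5)–(7) also hold, since their proofs use only $x_i^*\ge\xi_i$ and compactness.

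**Lemma 6.** *Consider any game whose valuations and budgets are within $O^*(\eta)$ of those of $\mathcal G(0)$.*

*(a) Every $\eta$-optimal strategy of $b$ has $\Pr(y_i>\bar\ell/2)=1/r+O^*(\eta^{1/4})$ for all $i$.*

*(b) Player $a$ has a unique optimal strategy. It is a single allocation $\hat x$, with $\hat x_i=\bar x+O^*(\eta^{1/8})$. Every $\varepsilon$-optimal strategy of $a$ satisfies $\mathbb E\|x-\hat x\|_2^2=O^*(\varepsilon)$.*

*Proof.* Apply Proposition 1 to $\mathcal G(0)$ with $\lambda=f(\bar x)+\gamma/r$. It shows that $\bar x\mathbf 1$ and an attack of size $\bar\ell$ on a uniformly random $m$-set form an equilibrium.

An $\eta$-optimal strategy $\tau$ of the nearby game is, after scaling, $O^*(\eta)$-optimal in $\mathcal G(0)$. Put $S=\{i:y_i>\bar\ell/2\}$ and $\pi_i=\Pr(i\in S)$. By (6),

$$\mathbb E\|y-\bar\ell\,\mathbf 1_S\|_1=O^*(\eta^{1/2}),\qquad\sum_i\pi_i=m+O^*(\eta^{1/2}).$$

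At $\bar x\mathbf 1$, the $i$th partial derivative of $W(\cdot,\tau)$ is $-f(\bar x)-\gamma\pi_i+O^*(\eta^{1/2})$. If $\pi_i>\pi_j$, moving $c(\pi_i-\pi_j)$ from $j$ to $i$ lowers the payoff by at least $c'(\pi_i-\pi_j)^2-O^*(\eta^{1/2})$. This decrease is at most $O^*(\eta)$, which proves (a).

Now let $\tau$ be optimal. Since $F$ and $F''$ are Lipschitz, $W(x,\tau)$ and its second derivatives agree with those of $\sum\Phi(x_i)$ up to $O^*(\eta^{1/4})$. Lemma 2 gives, for feasible $x$,

$$W(x,\tau)\ge W^*+c\min\{\|x-\bar x\mathbf 1\|_2^2,1\}-O^*(\eta^{1/4}).$$

It also gives $\Phi''(\bar x)>0$, so $W(\cdot,\tau)$ is strongly convex on a ball of fixed radius about $\bar x\mathbf 1$. Hence it has a unique feasible minimizer $\hat x$, located as claimed, and

$$W(x,\tau)\ge W^*+c\min\{\|x-\hat x\|_2^2,1\}.$$

The feasible set has diameter $O(n)$, so (b) follows. ∎

The second-order term of the value is a combinatorial quantity. Define

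$$\Delta(u)=\max_{\sum\zeta_i=0}\ \min_{|S|=m}\big[u(S)^2+\zeta(S)\big].$$

**Lemma 7.** *In $\mathcal G(u)$,*

$$W^*=W_0-\frac{\alpha}{2m}\Delta(u)+O^*(\eta^3),$$

*and $\hat\zeta=(2m\gamma/\alpha)(\hat x-x^*)$ attains the maximum defining $\Delta(u)$ up to $O^*(\eta^3)$.*

*Proof.* If $\sum w_i=0$, the $m$ smallest entries of $w$ sum to at most $-\|w\|_\infty/r$. Since $\Delta(u)\ge0$, a maximizing $\zeta$ therefore has size $O^*(\eta^2)$.

The allocation $\hat x$ spends the whole budget, so the same observation applies to $w=\hat x-x^*$. For the set $S$ of its $m$ smallest entries, Taylor expansion gives

$$W_0\ge W^*\ge W(\hat x,\bar\ell\,\mathbf 1_S)\ge W_0+\frac\gamma r\|w\|_\infty-O^*\big((\eta+\|w\|_\infty)^2\big).$$

With Lemma 6(b), this yields $\|\hat x-x^*\|_\infty=O^*(\eta^2)$.

Now let $w$ be any vector of size $O^*(\eta^2)$ with sum zero, and put $\zeta=2m\gamma w/\alpha$. Consider a reply $y$ to $x^*+w$ that earns at least $W^*-\eta^2$. Then $\Lambda(y)=O^*(\eta^2)$. By (5) and (6), the set $S=S(y)$ has $m$ elements, $y$ is within $O^*(\eta)$ of $y^S$, and $B-y(S)=O^*(\eta^2)$. Hence

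$$W(x^*+w,y)=W_0-\Lambda(y)-\gamma w(S)+O^*(\eta^3).$$

The deviations $y_i-L_i$ on $S$ sum to $-u(S)+O^*(\eta^2)$. By (7) and Cauchy–Schwarz,

$$\Lambda(y)\ge\frac\alpha2\sum_{i\in S}(y_i-L_i)^2-O^*(\eta^3)\ge\frac{\alpha}{2m}u(S)^2-O^*(\eta^3).$$

Therefore

$$W(x^*+w,y)\le W_0-\frac\alpha{2m}\big[u(S)^2+\zeta(S)\big]+O^*(\eta^3).\tag{9}$$

For every $m$-set $S$, equality holds up to $O^*(\eta^3)$ when $y_i=L_i-u(S)/m$ on $S$ and $y_i=0$ elsewhere. Maximizing over $y$ and minimizing over $w$ proves both claims. ∎

**Theorem 3.** *Let $F$ be a sigmoid, and let the error $\varepsilon$ be given in binary. Each of the following tasks is $\mathrm{FP}^{\mathrm{NP}}$-hard:*

1. *approximating $W^*$ within $\varepsilon$;*
2. *computing an $\varepsilon$-optimal strategy of $a$;*
3. *computing an $\varepsilon$-optimal strategy of $b$.*

*This holds for games with $A=O(n)$ that satisfy (1) and (2) and in which the optimal strategy of $a$ is unique and deterministic. The reductions are deterministic for lists and randomized for sampling circuits. For the arctangent with $A\le n^{O(1)}$, all three tasks belong to $\mathrm{FP}^{\mathrm{NP}}$.*

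*Proof.* *Step 1: the source problem.* Given nonnegative integers $a_1,\dots,a_{m-1}$, let $D=\min|\sum\pm a_j|$, with the minimum over all signs. We check that computing $D$ is $\mathrm{FP}^{\mathrm{NP}}$-hard.

Given a knapsack instance, choose a power of two $P>T_0$. Take the numbers $2Pc_j$ together with $(2P+1)2^i$ for $1\le2^i<P$. A subset sum minus the target $2PT_0$ has the form

$$2P\big(c(S)+\sigma-T_0\big)+\sigma,\qquad 0\le\sigma<P.$$

Its least absolute value is $T_0-\mathrm{opt}$. Appending the number $|\Sigma-4PT_0|$, where $\Sigma$ is the sum of the others, gives $D=2(T_0-\mathrm{opt})$. We may pad with zeros to make $m$ large.

*Step 2: the game.* Let $T=\sum a_j\ge1$, and form $m$ groups of $r$ battlefields. In group $j<m$, give half of the battlefields the label $a_j$ and half the label $-a_j$. Split group $m$ into halves $Z$ and $Z'$. Label $Z$ by $0$, half of $Z'$ by $T$, and the rest by $-T$.

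Put $G=4rT$, $N=2Gr^m$, $\eta=2^{-n}N^{-2}$ and $\eta_0=\eta/N$, so that $\eta^3=2^{-n}\eta_0^2$. For $i$ in group $j$, set

$$u_i=\eta_0\Big(\mathrm{label}_i+Gr^j-\frac Gm\sum_{l=1}^mr^l\Big).$$

If an $m$-set $S$ has $n_j$ members in group $j$, then $u(S)/\eta_0$ is its label sum plus $G\sum_j(n_j-1)r^j$. The last sum vanishes only when every $n_j=1$, because a nonzero coefficient $n_j-1$ is not divisible by $r$. Call such sets transversals. Label sums have absolute value at most $2rT$, so every other $m$-set has $|u(S)|\ge2rT\eta_0$.

*Step 3: computing $\Delta(u)$.* Define two distributions on transversals. Under $P_0$, use a member of $Z$ and a fixed optimal signing or its negative, with equal probability. Under $P_1$, use a member of $Z'$ and give all other groups the opposite sign. In both, choose uniformly among the eligible battlefields.

Then $u(S)^2=\eta_0^2D^2$ under $P_0$, and $u(S)=0$ under $P_1$. The equal mixture of $P_0$ and $P_1$ contains every battlefield with probability $1/r$. Thus $\Delta(u)\le\eta_0^2D^2/2$.

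Let $\zeta$ equal $\eta_0^2D^2/2$ on $Z'$, its negative on $Z$, and zero elsewhere. Every $m$-set satisfies

$$u(S)^2+\zeta(S)\ge\eta_0^2D^2/2.\tag{10}$$

The slack is at least $\eta_0^2$ if $S$ is not a transversal, or if it is a transversal that meets $Z$ with a nonoptimal signing. In particular, $\Delta(u)=\eta_0^2D^2/2$.

*Step 4: recovering $D$.* Round the data of $\mathcal G(u)$ down to rationals with error at most $\eta^7$, and take $\varepsilon=\eta^7$. The input has polynomial length, and Lemma 6(b) applies to the rounded game. Its solutions have error $O^*(\eta^7)$ in $\mathcal G(u)$.

For task 1, Lemma 7 determines the integer $D^2$, because $W_0$ and $\alpha$ are computable in polynomial time.

For task 2, Lemma 6(b) recovers $\hat x$ within $\eta^3$, either from the mean of a list or, with high probability, from one draw. By Lemma 7, the means of $u(S)^2+\hat\zeta(S)$ under $P_0$ and $P_1$ are both at least $\Delta(u)-O^*(\eta^3)$. They sum to $2\Delta(u)$, so they differ by $O^*(\eta^3)$. This gives

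$$\frac2r\big(\hat\zeta(Z')-\hat\zeta(Z)\big)=\eta_0^2D^2+O^*(\eta^3),$$

which determines $D$.

For task 3, consider the strategy against $x^*+\alpha\zeta/(2m\gamma)$. By (9), no allocation earns more than $W^*+O^*(\eta^3)$. By Markov's inequality, a draw earns $W^*-o(\eta_0^2/m)$ with probability $1-o(1)$. By (9) and the slack in (10), its set is then a transversal, with an optimal signing if it meets $Z$. Lemma 6(a) shows that it meets $Z$ with probability $\frac12-o(1)$. Scanning the list, or repeating the draw, finds $D$.

*Step 5: membership.* Put $Q=1+A^2$. For $|z|\le A$,

$$\frac1{1+z^2}=\frac1Q\sum_{j\ge0}\Big(1-\frac{1+z^2}Q\Big)^j.$$

Truncate and integrate this series, and restrict allocations to a grid with polynomially many bits. Up to error $\varepsilon/4$, the payoff becomes $\langle\phi(x),\psi(y)\rangle$, where $\phi$ and $\psi$ are rational polynomial maps of polynomial dimension and degree.

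An NP oracle optimizes linear functions over the image of either grid, by binary search. The equivalence of optimization and separation [19, Chapter 6] then solves the linear program of this game and decomposes its solutions into polynomially many allocations. ∎

## IV. An Illustrative Example

Take the arctangent, equal valuations and $n=8m\ge16$. Let $A=n\pi/2$ and $B=m\bar\ell$, where $\bar\ell=\pi/2+2/\pi$. At $\bar x=\pi/2$, the equation of Lemma 1 has the solution $t=2/\pi$, since both sides equal $\frac12$. By (7), attacking any $m$ battlefields with $\bar\ell$ each is a best reply to the uniform allocation.

If these battlefields are chosen uniformly, the marginal payoff of player $a$ on each battlefield is proportional to

$$\frac{7/8}{1+x^2}+\frac{1/8}{1+(x-\bar\ell)^2}.$$

This function is at least $0.7$ on $[0,\frac12]$ and is about $0.341$ at $\pi/2$. On $[\frac12,\bar\ell]$, the derivatives of its two terms are below $-0.11$ and $0.09$, respectively. Beyond $\bar\ell$, both terms decrease. The function therefore crosses its value at $\pi/2$ only once, from above, so the uniform allocation is a best reply.

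The equilibrium share of $b$ is $F(-\pi/2)+\frac1{16}\approx0.243$. The formula of [1] gives about $0.209$, and the CBG gives about $0.088$.

In this example, every set of $m$ attacks spends the budget exactly. When the valuations differ, so do the attack sizes, and player $b$ must search for sets of attacks that fit its budget.

## V. Conclusion

We have shown that, under standard complexity assumptions, no smooth sigmoid makes the GCBG solvable to high precision in polynomial time. For random valuations and sufficiently unequal random budgets, the richer player has an explicit deterministic strategy with exponentially small error. On the same games, near-optimal play by the poorer player is lattice-hard, although the CBG with the same data is easy. In the worst case, the value and the richer player's allocation are hard as well. Our results do not cover nearly equal budgets, or errors between inverse-polynomial and $2^{-n^\delta}$.
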